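\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MAX}{\mathsf{MAX}}
\newcommand{\cells}{\mathsf{cells}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\relu}{\mathsf{ReLU}}
\DeclareMathOperator{\conv}{\mathsf{conv}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title[The price of subdividing the simplex]{The price of subdividing the simplex:\\ depth versus number of cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the subdivision method for bounding the depth of $\relu$ networks. Bakaev, Brunck, Hertrich, Stade, and Yehudayoff showed that a subdivision of the simplex with $n$ vertices into polytopes of depth $k$ yields a network with $k$ hidden layers for the maximum of $n$ numbers, and they found one with $n=5$ and $k=2$. We determine how far this method goes. With at most $m$ cells, where $16\le m\le 2^n$, the least achievable depth is $\log_2 n-\log_2\log_2 m+O(\log\log\log m)$. In particular, at depth $\log_3 n$ the optimal number of cells is $2^{n^{0.369\ldots+o(1)}}$.

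The main construction shows that every polytope, in every dimension, has a regular subdivision into polytopes of depth two. This strengthens the recent theorem that two hidden layers compute the maximum, whose known proofs rely on cancellation between polytopes.
\end{abstract}

\maketitle

\section{Introduction}

A $\relu$ network with $k$ hidden layers alternates $k+1$ affine maps with $k$ coordinate-wise applications of $\relu(x)=\max\{0,x\}$. Such networks compute continuous piecewise linear (CPWL) functions. By a theorem of Wang and Sun~\cite{WS}, the depth needed for all CPWL functions is governed by
\[\MAX_n(x)=\max\{x_1,\dots,x_n\}.\]
A binary tree computes $\MAX_n$ with $\lceil\log n\rceil$ hidden layers~\cite{ABMM}. (Logarithms are binary unless a base is shown.) Hertrich, Basu, Di Summa, and Skutella~\cite{HBDS} conjectured that this is optimal, and Haase, Hertrich, and Loho~\cite{HHL} proved it for integer weights.

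Bakaev, Brunck, Hertrich, Stade, and Yehudayoff~\cite{BBHSY} refuted the conjecture with a geometric idea. The function $\MAX_n$ is the support function $h_P(x)=\max_{p\in P}\ip px$ of the simplex $\Delta^{n-1}=\conv\{e_1,\dots,e_n\}$. Write $P*Q=\conv(P\cup Q)$. Let $\cP_0$ consist of the single points, and let $\cP_{k+1}$ consist of the finite Minkowski sums
\[\sum_j P_j*Q_j\qquad\text{with }P_j,Q_j\in\cP_k .\]
We say that the members of $\cP_k$ have \emph{depth $k$}. The polytopes of depth one are the zonotopes. It is shown in~\cite[Section~3.2]{BBHSY} that if $\Delta^{n-1}$ is a union of polytopes which, together with their intersections, have depth $k$, then $\MAX_n$ is computable with $k$ hidden layers. The main example is a \emph{subdivision} into cells of depth $k$, where any two cells must meet in a common face. In that paper $\Delta^4$ is subdivided into four cells of depth two, and the resulting identity is iterated to reach about $\log_3 n$ hidden layers.

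Since then, the depth of networks has been settled. Rue{\ss} et al.~\cite{Ruess} reached $\MAX_{12}$ with two hidden layers (see also~\cite{WB}). Brunck, Hertrich, Rue{\ss}, Stade, and Yehudayoff~\cite{BHRSY} then proved that two hidden layers suffice for all $n$ (see also~\cite{Zim}). One hidden layer does not suffice for $n\ge3$~\cite{MB}. The proofs in~\cite{BHRSY} use signed combinations of polytopes, and they do not produce a subdivision. This leaves two questions about the method of~\cite{BBHSY}. How shallow can the cells of a subdivision be, and how many cells does a given depth require?

\subsection{Our Contribution.}
Let $\cells(n,k)$ be the least number of full-dimensional cells in a subdivision of $\Delta^{n-1}$ into polytopes of depth $k$. For $n\le 2^k$ a single cell suffices. We show that beyond this point the number of cells is essentially exponential in $n/2^k$.

\begin{theorem}\label{thm:cells}
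There are constants $C$ and $0<\beta<1$ such that for all $k\ge2$ and $n\ge 2^k$, with $N=n/2^k$,
\[\lfloor N/2\rfloor\;\le\;\log\cells(n,k)\;\le\;C\,N^{1+C\beta^k}(\log 2N)^C .\]
\end{theorem}

The lower bound holds for every way of writing the simplex as a union of polytopes of depth $k$, so it applies to every use of the method. The upper bound is attained by \emph{regular} subdivisions, that is, by projections of the lower faces of a polytope. At depth $\lceil\alpha\log n\rceil$ with fixed $0<\alpha<1$, the theorem gives $\log\cells=n^{1-\alpha}$ up to a polylogarithmic factor. For depth $\log_3 n$ the exponent is $1-\log_32\approx0.369$.

Solving for the depth gives the following form of the trade-off.

\begin{theorem}\label{thm:depth}
For $16\le m\le 2^n$, the least $k$ with $\cells(n,k)\le m$ is
\[\log n-\log\log m+O(\log\log\log m).\]
\end{theorem}

Thus polynomially many cells save only $(1+o(1))\log\log n$ layers over the binary tree, while $2^n$ cells bring the depth down to $O(\log\log n)$.

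Both upper bounds rest on the next theorem, which extends the depth-two subdivision of $\Delta^4$ to all dimensions.

\begin{theorem}\label{thm:two}
Every polytope with $n$ vertices has a regular subdivision into at most $2^{n^{O(1)}}$ polytopes of depth two.
\end{theorem}

Depth two is optimal, because a subdivision of a triangle into zonotopes would give a network with one hidden layer for $\MAX_3$. The proof starts from the signed identity of~\cite{BHRSY}. The new step is an averaging argument that turns it into a subdivision.

\subsection{Approximation and network size.}
Earlier lower bounds in this model concern a single polytope. Valerdi~\cite{Val} showed that $\Delta^{n-1}$ itself needs depth $\lceil\log n\rceil$, and that four-dimensional polytopes can need arbitrarily large depth. Bakaev, Brunck, and Yehudayoff~\cite{BBY} showed that shallow polytopes cannot even approximate the simplex. Bakaev and Yehudayoff~\cite{BY} explained this by a measure of symmetry, and our lower bound applies an inequality of their type to the barycenters of faces. By Theorem~\ref{thm:two}, these obstructions disappear once the polytope may be cut.

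Our lower bound counts cells and does not bound the number of neurons. In fact, it separates the two. A tree of $\MAX_5$ networks has $O(n)$ neurons and $2\lceil\log_5n\rceil$ hidden layers, whereas every subdivision of that depth has $2^{\Omega(n^{0.13})}$ cells.

\section{Direct proofs}

The classes $\cP_k$ increase with $k$, and each is closed under Minkowski sums and affine images. For nonempty $S\subseteq[n]$ we write $\Delta_S=\conv\{e_i:i\in S\}$. It has depth $\lceil\log|S|\rceil$.

\subsection{The lower bound}
We start with a normalization. Suppose that $P=\sum_jP_j*Q_j$ lies in the nonnegative orthant. Coordinate-wise minima add under Minkowski sums. So we can translate the summands, without changing their sum, until all $P_j$ and $Q_j$ lie in the nonnegative orthant.

The first claim is a form of the bound on the asymmetry of shallow polytopes in~\cite{BY}.

\begin{claim}\label{cl:width}
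If $P\in\cP_k$ and $P\subseteq\lambda\Delta^{n-1}$ with $\lambda\ge0$, then $\sum_ih_P(e_i)\le2^k\lambda$.
\end{claim}

\begin{proof}
For $k=0$ equality holds. For $k>0$, write $P=\sum_jP_j*Q_j$ in normalized form. The coordinate sum is constant on $P$, and hence on each summand. So $P_j,Q_j\subseteq\lambda_j\Delta^{n-1}$ with $\sum_j\lambda_j=\lambda$. By nonnegativity, $h_P(e_i)\le\sum_j\big(h_{P_j}(e_i)+h_{Q_j}(e_i)\big)$. Sum over $i$ and apply induction.
\end{proof}

\begin{claim}\label{cl:lower}
For every $k\ge0$, if $\Delta^{n-1}$ is a union of $m$ polytopes of depth $k$, then $\log m\ge\lfloor n/2^{k+1}\rfloor$.
\end{claim}

\begin{proof}
Let $r=\lfloor n/2^{k+1}\rfloor$, and assume $r\ge1$. Consider the $\binom nr$ barycenters of the faces $\Delta_S$ with $|S|=r$. If a piece $P$ contains the barycenter of $\Delta_S$, then $h_P(e_i)\ge1/r$ for all $i\in S$. By Claim~\ref{cl:width}, at most $2^kr$ indices satisfy this inequality. So $P$ contains at most $\binom{2^kr}{r}$ of the barycenters, and
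\[m\ge\binom nr\Big/\binom{2^kr}r\ge\Big(\frac n{2^kr}\Big)^r\ge2^r.\qedhere\]
\end{proof}

The normalization also lets us substitute polytopes into each other.

\begin{claim}\label{cl:subst}
Let $Q\in\cP_k$ lie in $\R^a_{\ge0}$, and let $Q_1,\dots,Q_a\in\cP_l$ lie in $\R^n$. Then $h_Q(h_{Q_1},\dots,h_{Q_a})$ is the support function of a polytope in $\cP_{k+l}$.
\end{claim}

\begin{proof}
If $Q$ is a point $q$, the polytope is $\sum_iq_iQ_i$. For $k>0$, write $Q$ in normalized form and use induction. Sums and maxima of support functions correspond to the operations $+$ and $*$.
\end{proof}

If nothing is required of the intersections, Claim~\ref{cl:lower} is sharp up to a constant factor in the exponent. The proof is the sweeping version~\cite{HS} of Walker's alias method~\cite{Wal}.

\begin{prop}\label{prop:cover}
For $k\ge1$, the simplex $\Delta^{n-1}$ is a union of at most $4^{\lceil n/2^{k-1}\rceil}$ polytopes of depth $k$.
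\end{prop}

\begin{proof}
First let $k=1$. Given $x\in\Delta^{n-1}$, give index $i$ the mass $nx_i$. Label it, once and for all, \emph{heavy} if this mass is at least one and \emph{light} otherwise. We remove the indices one at a time, each with one unit of mass. The remaining indices then always have average mass one, so a heavy index is among them. Call the first one the donor.

If the donor has mass at least one and a light index remains, remove the first light index and complete its mass to one unit from the donor. Otherwise, remove the donor and complete its mass from the next heavy index. If the donor has mass below one, that index exists and is untouched. If not, all remaining masses equal one and nothing is needed; we pair the very last index with itself.

This gives $n$ pairs $(i_r,j_r)$ such that $x$ lies in the zonotope $\frac1n\sum_r[e_{i_r},e_{j_r}]\subseteq\Delta^{n-1}$. The pairs are determined by the $n$ labels and $n$ binary decisions. So $4^n$ zonotopes suffice.

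For general $k$, split $[n]$ into $a=\lceil n/2^{k-1}\rceil$ blocks $B_i$ of size at most $2^{k-1}$. Summing the coordinates in each block maps $\Delta^{n-1}$ onto $\Delta^{a-1}$. The preimage of a zonotope $Q\subseteq\Delta^{a-1}$ has support function $h_Q(h_{\Delta_{B_1}},\dots,h_{\Delta_{B_a}})$, so it has depth $k$ by Claim~\ref{cl:subst}.
\end{proof}

\subsection{Subdividing every simplex into cells of depth two}\label{sec:two}
We describe subdivisions by convex functions. If $F$ is convex and CPWL, its subdifferential $\partial F(x)$ is the polytope for which
\[F(x+v)=F(x)+h_{\partial F(x)}(v)\]
for all small $v$. Write $F(x)=\max_i(\ip{p_i}x-w_i)$. If $F-h_P$ is bounded, then $\conv\{p_i\}_i=P$, and the polytopes $\partial F(x)$ are the projections of the lower faces of $\conv\{(p_i,w_i)\}_i$. They are therefore the cells, of all dimensions, of a regular subdivision of $P$; see~\cite{DRS}.

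Call a convex CPWL function $F$ on $\R^n$ an \emph{$(n,k)$-model} if $F-\MAX_n$ is bounded and $\partial F(x)\in\cP_k$ for all $x$. Its \emph{size} is the number of distinct polytopes $\partial F(x)$. Our goal is an $(n,2)$-model of size $2^{n^{O(1)}}$.

Call a vector \emph{balanced} if its entries are integers that sum to zero. The following lemma is the two-layer theorem of~\cite{BHRSY}. We include their walk-counting argument, in order to verify the bounds in the form we need.

\begin{lemma}[\cite{BHRSY}]\label{lem:signed}
There are increasing integers $B_n\le2^{O(n^4)}$ such that, up to a linear function, $\MAX_n$ is a finite sum $\sum_ja_j\relu(g_j)$ with $\sum_j|a_j|\le B_n$. Here each $g_j$ has the form
\begin{equation}\label{eq:g}
g(x)=\ip{\ell_0}x+\sum_{i=1}^n|\ip{\ell_i}x|,
\end{equation}
with balanced vectors $\ell_0,\dots,\ell_n\in[-B_n,B_n]^n$.
\end{lemma}

\begin{proof}
The case $n=1$ is trivial. Let $n\ge2$ and $E=\{y\in\R^n:\sum_iy_i=0\}$. For $v\in[n]$ and an ordering $\pi$ of the other indices, put $t=-y_v$ and $s_i=y_{\pi(1)}+\dots+y_{\pi(i)}$, so that $s_{n-1}=t$. Define two functions on $E$:
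\begin{align*}
\varphi(y)&=\sum_{v,\pi}\one[0\le t\le1]\prod_{i=2}^{n-1}\Big(\one[0\le s_{i-1}\le t]-\one[0\le-y_{\pi(i)}\le t]\Big),\\
\psi(y)&=\sum_{\emptyset\ne J\subseteq[n]}(-1)^{|J|-1}\frac{n!}{|J|}\,\one[y\ge-e_J],\qquad\text{where } e_J=\sum_{i\in J}e_i .
\end{align*}
We first show that they agree at a generic $y$. Let $r$ be the number of positive entries of $y$.

A term of $\varphi$ is nonzero exactly when $0<t<1$ and the walk $s_1,\dots,s_{n-1}$ obeys two rules. From inside $[0,t]$ it rises, or falls by more than $t$. From outside it falls by less than $t$. A walk that becomes negative then stays negative, and cannot end at $t$. So a term is nonzero exactly when $y_v=\min_iy_i>-1$ and the walk, started at $0$, rises whenever it is below $t$ and falls whenever it is above $t$. Any orderings of the $r$ rises and of the $n-1-r$ falls interleave to exactly one such walk, since a step of the required sign always remains. Hence
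\[\varphi(y)=(-1)^{n-1-r}\,r!\,(n-1-r)!\;\one[\min\nolimits_iy_i>-1].\]
The function $\psi$ also vanishes if $\min_iy_i<-1$. Otherwise $J$ contributes when it contains all negative positions, and
\[\psi(y)=(-1)^{n-1-r}\,n!\sum_{j=0}^r\binom rj\frac{(-1)^j}{n-r+j}=(-1)^{n-1-r}\,n!\int_0^1q^{n-1-r}(1-q)^r\,dq=\varphi(y).\]

The assignment $\one_P\mapsto h_P$ extends linearly to combinations of indicator functions of polytopes~\cite[Chapter~6]{Sch}. We apply it to $\psi=\varphi+(\psi-\varphi)$. Since $\{y\in E:y\ge-e_J\}=|J|\Delta^{n-1}-e_J$, the image of $\psi$ is $n!\,\MAX_n$ plus a linear function.

Expanding $\varphi$ gives $n!\,2^{n-2}$ signed indicators of polytopes $\{0\le w_2,\dots,w_{n-1}\le t,\ 0\le t\le1\}$, where $w_i$ is $s_{i-1}$ or $s_{i-1}-s_i$. The forms $w_2,\dots,w_{n-1},t$ are unitriangular in $s_1,\dots,s_{n-1}$. So each polytope is a pyramid with apex $0$ over a parallelepiped, and its vertices are balanced with entries $O(n)$. Its support function is $\frac12\relu(g)$, with $g$ as in~\eqref{eq:g} and entries $O(n^2)$.

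Finally, all polytopes above are cut out of $E$ by inequalities with data in $\{0,\pm1\}$. The arrangement of the corresponding hyperplanes has $2^{O(n^2)}$ vertices. Triangulate its bounded cells without new vertices. The function $\psi-\varphi$ is constant on each relatively open simplex and zero on the full-dimensional ones. It is therefore a combination of indicators of closed simplices with at most $n-1$ vertices, with coefficients of total absolute value $2^{O(n^3)}$. By Cramer's rule, each of these simplices has support function $\MAX_{n-1}(Ax)/q$, where $q\ge1$ and the rows of $A$ are balanced with entries $2^{O(n^3)}$. By induction, we can take $B_n\le2^{O(n^3)}B_{n-1}$.
\end{proof}

Fix $n\ge2$ and let $K=(n+1)2^nB_n$. Let $\Lambda$ be the set of balanced vectors in $[-K,K]^n$, and let $\Lambda_S$ consist of those supported in $S$. We first move all negative signs into a zonotope.

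\begin{claim}\label{cl:absorb}
For every nonempty $S\subseteq[n]$, the polytope $\Delta_S+K\sum_{\ell\in\Lambda_S}[-\ell,\ell]$ has depth two.
\end{claim}

\begin{proof}
Adding a zonotope preserves depth two, and $K$ increases with $n$. So it suffices to treat $S=[n]$. For $g$ as in~\eqref{eq:g} and $\varepsilon\in\{\pm1\}^n$, put
\[g^\varepsilon=\ip{\ell_0}x+\sum_{i=1}^n\varepsilon_i|\ip{\ell_i}x|,\qquad z=\sum_{i=1}^n|\ip{\ell_i}x|,\qquad z'=\sum_\varepsilon\relu\Big(\Big\langle\ell_0+\sum_{i=1}^n\varepsilon_i\ell_i,\,x\Big\rangle\Big).\]
Both $z$ and $g^\varepsilon+z$ are support functions of zonotopes. So $\relu(g^\varepsilon)+z=\max\{z,g^\varepsilon+z\}$ is the support function of a polytope of depth two. This includes $\relu(g)+z$. Moreover $\sum_\varepsilon\relu(g^\varepsilon)=z'$, because at each $x$ the two sums have the same terms in a different order. Hence
\[-\relu(g)+z'+(2^n-1)z=\sum_{\varepsilon\ne(1,\dots,1)}\big(\relu(g^\varepsilon)+z\big)\]
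is also the support function of a polytope of depth two.

Apply one of these two facts to each term of Lemma~\ref{lem:signed}, according to the sign of $a_j$. We get a zonotope $Z$ with $\Delta^{n-1}+Z\in\cP_2$. Up to translation, $Z$ is a nonnegative combination of segments $[-\ell,\ell]$ with $\ell\in\Lambda$, and the coefficients sum to at most $(2^{n-1}+n2^n)B_n\le K$. Add the missing multiples of these segments.
\end{proof}

Next we build a convex function that supplies these segments. Set
\[R=8n^2+4,\qquad T=nKR,\qquad W=\Lambda\times\{-T,\dots,T\},\qquad\eta=\frac1{4T|W|}.\]
Let $A(x)$ be the set of indices at which $x$ attains its maximum, and let
\[\Lambda(x)=\big\{\ell\in\Lambda:\ \ip\ell x\in\Z,\text{ and }x_i\ge\MAX_n(x)-R\text{ whenever }\ell_i\ne0\big\}.\]

\begin{claim}\label{cl:host}
There is a convex CPWL function $H$ on $\R^n$, with gradients in $\eta\Z^n$ and with $H-n\MAX_n$ bounded, that has the following properties.
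\begin{enumerate}
\item If $|A(x)|\ge2$, then $\partial H(x)=\sum_{i=1}^n\Delta_{A(x+e_i)}$. If $|A(x)|=1$, then $\partial H(x)\in\cP_2$.
\item If one entry of $x$ exceeds all others by more than $1$, then $\partial H(x)=Q+\eta\sum_{\ell\in\Lambda(x)}[-\ell,\ell]$ for some $Q\in\cP_2$.
\end{enumerate}
\end{claim}

\begin{proof}
For $b\in[n]$ and $(\ell,t)\in W$, write $y_i=x_i-x_b$ and define
\[z_b(x)=\sum_{i\ne b}\relu(y_i+1),\qquad f_{b,\ell,t}(x)=\frac12+\frac1{4T}\Big(|\ip\ell x-t|+\sum_i|\ell_i|\,y_i\Big).\]
These functions are convex, and all their subdifferentials are zonotopes. Let
\[H(x)=\sum_{i=1}^n\MAX_n(x+e_i)+\frac1{|W|}\sum_{b=1}^n\sum_{(\ell,t)\in W}\relu\big(f_{b,\ell,t}(x)-z_b(x)\big).\]
Its gradients lie in $\eta\Z^n$.

Since $\ell$ is balanced, $\ip\ell x=\ip\ell y$. The bracket in $f_{b,\ell,t}$ is thus at most $T+2K\sum_i\relu(y_i)$, and
\[f_{b,\ell,t}(x)\le\tfrac34+\sum_i\relu(y_i).\]
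On the other hand, $z_b(x)\ge\sum_i\relu(y_i)$ always, and $z_b(x)\ge1+\sum_i\relu(y_i)$ unless $A(x)=\{b\}$. So $\relu(f_{b,\ell,t}-z_b)$ is at most $3/4$, and it vanishes in a neighborhood of every point with $A(x)\ne\{b\}$. In particular, $H-n\MAX_n$ is bounded.

Near a point with $|A(x)|\ge2$, only the first sum in $H$ remains. Near a point with $A(x)=\{b\}$, the first sum equals $nx_b+1+z_b$, so
\begin{equation}\label{eq:local}
H=nx_b+1+\frac1{|W|}\sum_{(\ell,t)\in W}\max\{z_b,f_{b,\ell,t}\}.
\end{equation}
Hence $H$ is locally convex, and therefore convex. The subdifferential of each maximum in~\eqref{eq:local} is a zonotope or the convex hull of two zonotopes. This proves (1).

In the situation of (2), the function $z_b$ vanishes near $x$. For $\ell\in\Lambda(x)$ we have $\sum_i|\ell_i||y_i|\le T$. So $t=\ip\ell x$ is an integer with $|t|\le T$, and $f_{b,\ell,t}(x)\ge1/4$. The maximum indexed by $(\ell,t)$ therefore equals $f_{b,\ell,t}$ near $x$. It contributes a translate of $\eta[-\ell,\ell]$ to $\partial H(x)$. The remaining terms contribute polytopes of depth two.
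\end{proof}

The function $H$ has simplices at some points and spare segments at others. Averaging brings them together.

\begin{claim}\label{cl:model}
There is an $(n,2)$-model of size $2^{n^{O(1)}}$.
\end{claim}

\begin{proof}
Let $M=2^nn^2K/\eta$, which is an integer. Let $u$ be uniformly distributed in $\{0,\frac1M,\dots,\frac{M-1}M\}^n$, let $w=(1,2,\dots,n)$, and put
\[\Phi(x)=\sum_{j=1}^n\mathbb E_u\,H(x+4jw+u).\]
Then $F=\Phi/n^2$ is convex and CPWL, and $F-\MAX_n$ is bounded. Fix $x$. We show that $\partial\Phi(x)\in\cP_2$.

The function $\tau\mapsto\MAX_n(x+\tau w)$ has at most $n-1$ breakpoints. So it is affine on $[4j_0-2,4j_0+2]$ for some $j_0\in[n]$. The lines $x_i+\tau i$ have slopes that differ by at least one, so one entry of $x+4j_0w$ exceeds all others by at least $2$. Thus part (2) of Claim~\ref{cl:host} applies to $x_u=x+4j_0w+u$ for every $u$.

Use part (2) for $j=j_0$ and part (1) for the other $j$. Subdifferentials add, so
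\begin{equation}\label{eq:cell}
\partial\Phi(x)=Q+\sum_{|S|\ge3}\alpha_S\Delta_S+\sum_{\ell\in\Lambda}\mu_\ell[-\ell,\ell],
\end{equation}
where $Q\in\cP_2$ and
\[0\le\alpha_S\le\sum_{i,j}\Pr_u\big[A(x+4jw+u+e_i)=S\big],\qquad\mu_\ell=\eta\,\Pr_u\big[\ell\in\Lambda(x_u)\big].\]
For three given entries to be tied, one coordinate of $u$ must determine two others. Hence
\[\alpha_S\le n^2/M^2.\]

Now suppose that $\alpha_S>0$ and $\ell\in\Lambda_S$. Choose $i,j,u'$ with $A(x+4jw+u'+e_i)=S$. All shifts of $x$ in this proof have entries in $[0,R/2]$. So the entries of $x$ in $S$ are at least $\MAX_n(x)-R/2$, and for every $u$ the entries of $x_u$ in $S$ are at least $\MAX_n(x_u)-R$.

Since $\ell$ is balanced and supported in $S$, we have $\ip\ell{x+4jw+u'+e_i}=0$. Therefore $\ip\ell{x_u}$ is an integer exactly when $\ip\ell{u-u'}$ is. This says that $M(u-u')$ lies in the kernel of a homomorphism $(\Z/M)^n\to\Z/M$, which has probability at least $1/M$. Consequently,
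\[\mu_\ell\ \ge\ \frac\eta M\ =\ K\cdot2^n\cdot\frac{n^2}{M^2}\ \ge\ K\sum_{|S'|\ge3}\alpha_{S'}.\]
We can thus regroup~\eqref{eq:cell} as the sum of $Q$, a zonotope, and the polytopes
\[\alpha_S\Big(\Delta_S+K\sum_{\ell\in\Lambda_S}[-\ell,\ell]\Big).\]
By Claim~\ref{cl:absorb}, this sum has depth two. So $F$ is an $(n,2)$-model.

It remains to bound the size. The vertices of the cells are gradients of $F$. They lie in $\Delta^{n-1}\cap\frac1D\Z^n$, where $D=n^2M^n/\eta\le2^{n^{O(1)}}$. A cell is determined by any affine basis chosen among its vertices, because the barycenter of that basis lies in its relative interior. So there are at most $(D+1)^{n^2}$ cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let the columns of the matrix $V$ be the $n$ vertices of $P$, and let $F$ be the model of Claim~\ref{cl:model}. The convex function $F(V^\top x)$ differs from $h_P(x)=\MAX_n(V^\top x)$ by a bounded function. Its subdifferentials are the linear images $V\,\partial F(V^\top x)$. They have depth two, and their number is at most the size of $F$.
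\end{proof}

\begin{remark}
Every convex CPWL function has the form $\MAX_n(A'x+b)$. The convex functions $\delta F((A'x+b)/\delta)$ converge to it uniformly on the whole space as $\delta\to0^+$, and all their subdifferentials have depth two.
\end{remark}

\subsection{Trading depth for cells}
Let $\sigma(n,k)$ be the logarithm of the least size of an $(n,k)$-model. It is nonincreasing in $k$. It is nondecreasing in $n$, since we can set two variables equal. By Claim~\ref{cl:model}, there is an integer $c\ge2$ with $\sigma(n,2)\le n^c$ for all $n$. Put $\gamma=c/(c+1)$.

\begin{claim}\label{cl:compose}
Let $G$ be an $(a,k)$-model, and let $F_i$ be an $(n_i,l)$-model for $i\in[a]$. Then
\[F(x^1,\dots,x^a)=G\big(F_1(x^1),\dots,F_a(x^a)\big)\]
is a $(\sum_in_i,k+l)$-model, and $\partial F(x)$ is determined by the subdifferentials of $G$ and the $F_i$ at the corresponding points. In particular,
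\[\sigma(ab,k+l)\le\sigma(a,k)+a\,\sigma(b,l).\]
\end{claim}

\begin{proof}
The subgradients of $G$ lie in $\Delta^{a-1}$. So $G$ is nondecreasing in each variable, and $F$ is convex. It is CPWL and differs from the maximum of all its variables by a bounded function. Let $Q$ and $Q_i$ be the subdifferentials of $G$ and $F_i$ at the corresponding points. For small $v$,
\[F(x+v)-F(x)=h_Q\big(h_{Q_1}(v^1),\dots,h_{Q_a}(v^a)\big).\]
Now apply Claim~\ref{cl:subst}.
\end{proof}

We compose models along a tree whose fan-in grows rapidly towards the root, as in Valiant's parallel algorithm for the maximum~\cite{Valiant}.

\begin{claim}\label{cl:tree}
For all $a\ge2$ and $L\ge1$, we have $\sigma(a,2L)=O\big(a^{1+c\gamma^{L-1}}\big)$, with an absolute implied constant.
\end{claim}

\begin{proof}
Let $t=\lceil\log a\rceil$, and define
\[t_1=\lceil\gamma^{L-1}t\rceil,\qquad t_{j+1}=\min\{t,\ t_j+\lceil t_j/c\rceil\}.\]
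This sequence increases strictly until it reaches $t$, which happens at some index $J\le L$. Put $\rho_j=\sigma(2^{t_j},2j)/2^{t_j}$. Then $\rho_1\le2^{ct_1}=O(a^{c\gamma^{L-1}})$.

For $j<J$, let $d=t_{j+1}-t_j\le t_j/c+1$. Claim~\ref{cl:compose}, with a $(2^d,2)$-model as $G$, gives
\[\rho_{j+1}\le\rho_j+2^{(c-1)d-t_j}\le\rho_j+2^{c-t_j/c}.\]
These increments have a bounded sum. So $\sigma(a,2L)\le2^t\rho_J\le2a(\rho_1+O(1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
The lower bound is Claim~\ref{cl:lower}. For the upper bound, take an integer $1\le L\le k/2$. Split $[n]$ into $a=\lceil4^LN\rceil$ nonempty blocks of size at most $2^{k-2L}$. Apply Claim~\ref{cl:compose}, with the model of Claim~\ref{cl:tree} as $G$ and the maximum over the $i$'th block as $F_i$. The result is an $(n,k)$-model $F$.

The cell $\partial F(x)$ lies in the face of $\Delta^{n-1}$ spanned by the indices that attain the maximum of their block. So it can be full-dimensional only if $x$ is constant on each block. In that case it is determined by the subdifferential of $G$. Since $L\gamma^L$ is bounded,
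\[\log\cells(n,k)\le\sigma(a,2L)=O\big(4^LN^{1+c\gamma^{L-1}}\big).\]

Let $L_0$ be the least positive integer with $\gamma^{L_0-1}\log2N\le1$, and choose $L=\min\{L_0,\lfloor k/2\rfloor\}$. Then $4^L=O\big((\log2N)^{O(1)}\big)$. If $L=L_0$, then $N^{c\gamma^{L-1}}\le2^c$. Otherwise $\gamma^{L-1}\le\gamma^{-2}\beta^k$, where $\beta=\sqrt\gamma$. Both cases give the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Let $\lambda=\log m$, so $4\le\lambda\le n$. If $\cells(n,k)\le m$, then Claim~\ref{cl:lower} gives $n/2^k\le4\lambda$. That is, $k\ge\log n-\log\lambda-2$.

Conversely, let $k=\lceil\log(n/\lambda)+C'\log\log\lambda\rceil$ for a large constant $C'$. Then $k\ge2$, $\beta^k\le1/\log\lambda$, and $N=n/2^k\le\lambda/(\log\lambda)^{C'}$. If $N\le1$, one cell suffices. Otherwise Theorem~\ref{thm:cells} gives
\[\log\cells(n,k)\le C\cdot\frac{\lambda}{(\log\lambda)^{C'}}\cdot2^C\cdot(2\log\lambda)^C\le\lambda.\qedhere\]
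\end{proof}

\section{Geometric intuition}

This section is informal and is not used in the proofs. It describes the construction of Section~\ref{sec:two} in terms of cells.

\subsection{Small simplices}
A sum of translates of $\MAX_n$ defines a mixed subdivision of a dilated simplex, dual to an arrangement of tropical hyperplanes~\cite{DS}. Its cells are Minkowski sums of faces of the simplex. Each translate puts a copy of the whole simplex into some cell. Using more translates makes these copies smaller, but it does not remove them. Claim~\ref{cl:absorb} says that a copy does no harm if its cell also has a large zonotope as a summand. The difficulty is that this zonotope uses directions that are not edge directions of the simplex.

\subsection{New edges from the corners}
The subdivision defined by $\sum_i\MAX_n(x+e_i)$ has a parallelepiped in each corner of the simplex. The function $z_b$ describes the one at vertex $b$. Replacing $z_b$ by $\max\{z_b,f_{b,\ell,t}\}$ inserts a short segment of direction $\ell$ into this parallelepiped and joins it to the boundary. Each new cell is the convex hull of two zonotopes, as are the four cells of $\Delta^4$ in~\cite{BBHSY}. So any edge direction can be created at depth two.

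\subsection{Why averaging helps}
The new segments are much too short, and they are in the wrong cells. Averaging over a grid of mesh $1/M$ solves both problems. A segment corresponds to a wall of codimension one, so its weight is spread over about $M$ parallel walls. A simplex of dimension $d$ corresponds to a set of codimension $d$, so its weight is spread over about $M^d$ positions. The grid makes the walls pass through these positions. For $d\ge2$ and large $M$, the segments in each cell are therefore much larger than the simplices.

\section{Conclusions}
Subdividing the simplex achieves the optimal depth of two in every dimension, and it does so with regular subdivisions. Its cost is the number of cells: saving $s$ layers over the binary tree requires a number of cells that is doubly exponential in $s$. Theorem~\ref{thm:depth} shows that this rate is correct, up to a lower-order term in the depth, for every budget of at most $2^n$ cells.

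Two gaps remain. For large $k$, our bounds on $\log\cells(n,k)$ differ by a factor that is polylogarithmic in $n/2^k$. For $k=2$, we only place $\cells(n,2)$ between $2^{\Omega(n)}$ and $2^{n^{O(1)}}$. A subdivision of $\Delta^{n-1}$ into $2^{O(n)}$ cells of depth two would close both gaps. By Proposition~\ref{prop:cover}, a proof that none exists would have to use the way the cells fit together, and not only the fact that they cover the simplex.

\end{document}
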